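# A Short Proof of the Cutset Facet Theorem for Capacitated Multi-Layer Network Design with Unsplittable Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polytope of the *Capacitated Multi-Layer Network Design with Unsplittable demands* (CMLND-U) problem. Both layers are complete, and there are at least as many subbands as commodities. We give a short, self-contained proof of the theorem of Benhamiche, Mahjoub, Perrot and Uchoa on the facets defined by capacitated cutset inequalities. For three or more virtual nodes, the proof replaces their five sufficient conditions by two that are necessary and sufficient. In that setting, the same method gives the dimension of the polytope and corrected forms of their facet theorems for flow-cutset inequalities and, with at least two subbands, for Min Set inequalities.

*Keywords:* Multi-layer network design, polytope, facet, cutset inequality, bin packing.

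## 1. Introduction

A multi-band optical network has two layers. Traffic travels on subbands installed on the links of a virtual layer, and each installed subband is routed over the fibers of a physical layer. A demand cannot be divided between subbands, so the number of subbands needed on a link is the value of a bin packing problem. The CMLND-U problem asks for a cheapest installation together with the routings in both layers.

Cutset and flow-cutset inequalities are classical in single-layer design. See Magnanti et al. [10], Chopra et al. [8], Atamtürk [1] and the survey [2]. Raack et al. [12] show that, under connectivity assumptions, facets of a cutset polyhedron yield facets for the whole network. Van Hoesel et al. [9] obtain results of this kind for a single edge with unsplittable routing. The Min Set inequalities are introduced in [4], where their facets are studied on a single arc. They generalize the $c$-strong inequalities of Brockmüller et al. [7].

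Following the thesis [3], Benhamiche, Mahjoub, Perrot and Uchoa [5, 6] investigate the CMLND-U polytope. We take Theorem 3 of [5], on capacitated cutset inequalities, as their main theorem, since their later facet proofs reuse its lemmas. Its proof uses five lemmas and eleven auxiliary solutions. It starts from a sparse solution, separates used from unused arcs, and reroutes traffic in both layers. We know of no simpler earlier proof. Our comparisons and counterexamples refer to the text of the report [5], not to the journal version [6].

*Our contribution*

We start from a dense solution, in which every arc outside the cut carries every commodity and each subband is routed on the physical copy of its own arc. Any packing placed on the cut is then feasible, and nothing has to be rerouted. Each coefficient that should vanish is settled by one insertion or deletion. The remaining coefficients are equal because all their subsets of a fixed size have the same sum.

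The whole proof consists of Lemma 1, the sufficiency part of Theorem 2, and the short deductions of Theorems 1 and 3. It uses no result of [5]. Reducing a facet question to a cut or an arc is in the spirit of [9, 12]. Adding an unused variable to a solution, and pairing two demands in one subband, are devices already used in [5].

Lemma 1 also handles the other facet theorems of [5], its Theorems 5, 6 and 7. These are false as printed. We give a counterexample to each and prove corrected statements.

Section 2 recalls the model and its assumptions. Section 3 contains the results and the main proof, and Section 4 concludes. The appendices contain the proofs for the other families and the degenerate case of two virtual nodes.

## 2. The capacitated multi-layer network design problem with unsplittable demands

### 2.1. Definition and notations

The virtual layer $G_1=(V_1,A_1)$ and the physical layer $G_2=(V_2,A_2)$ are complete digraphs. We identify each virtual node with its physical copy, so that $V_1\subseteq V_2$ and $A_1\subseteq A_2$. There is a set $W$ of subbands of capacity $C$ and a nonempty set $K$ of commodities. Commodity $k$ has distinct ends $o_k,d_k\in V_1$ and a traffic value $0<D^k\le C$.

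As in [5, Section 3], each commodity can be given its own subband, that is, $|W|\ge|K|$. Except in Appendix C, we also assume $|V_1|\ge3$. This is tacit in [5], whose proofs choose a third node.

For $U\subseteq K$, let $D(U)=\sum_{k\in U}D^k$. We write $U+k$ for $U\cup\{k\}$ and $U-k$ for $U\setminus\{k\}$. A *bin* is a possibly empty set $B\subseteq K$ with $D(B)\le C$. The least number of bins that cover $U$ is $BP(U)$. An *optimal packing* of $U$ is a partition of $U$ into $BP(U)$ bins, which are necessarily nonempty.

### 2.2. Integer linear programming formulation

The variable $y_{ew}$ indicates that subband $w$ is installed on $e\in A_1$. The variable $x^k_{ew}$ indicates that $k$ uses this subband, and $z^{ew}_a$ that the subband uses the physical arc $a\in A_2$. For $E\subseteq A_1$, put
$$x^k(E)=\sum_{e\in E}\sum_{w\in W}x^k_{ew},\qquad y(E)=\sum_{e\in E}\sum_{w\in W}y_{ew}.$$
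We write $x^k(e)$ and $y(e)$ when $E=\{e\}$. Let $\delta^+_G(T)$ be the set of arcs of $G$ leaving $T$. A *solution* is a $0/1$ vector $(x,y,z)$ satisfying the constraints of [5]:

$$x^k(\delta^+_{G_1}(T))\ge1\qquad (k\in K,\ T\subset V_1,\ o_k\in T,\ d_k\notin T),\tag{1}$$

$$x^k(e)\le1\qquad (k\in K,\ e\in A_1),\tag{2}$$

$$\sum_{k\in K}D^kx^k_{ew}\le Cy_{ew}\qquad (e\in A_1,\ w\in W),\tag{3}$$

$$\sum_{a\in\delta^+_{G_2}(T)}z^{ew}_a\ge y_{ew}\qquad (e=(u,v)\in A_1,\ w\in W,\ T\subset V_2,\ u\in T,\ v\notin T),\tag{4}$$

$$\sum_{e\in A_1}z^{ew}_a\le1\qquad (w\in W,\ a\in A_2).\tag{5}$$

The costs play no role below.

## 3. Associated polyhedron and valid inequalities

Let $P$ be the convex hull of the solutions. We use the standard facet criterion [11]. Suppose that $P$ is full dimensional and that a nonzero valid inequality defines a nonempty face $\mathcal F$. Then $\mathcal F$ is a facet if and only if every equation
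$$\lambda x+\mu y+\nu z=\xi\tag{6}$$
that holds on $\mathcal F$ is a multiple of the inequality, read as an equation.

**Definition 1.** A *slot* is a pair $(e,w)\in A_1\times W$. To *place* a bin $B$ in it is to set $y_{ew}=z^{ew}_e=1$ and $x^k_{ew}=1$ for all $k\in B$. A *loading* is a vector obtained from $0$ by placing bins in distinct slots, the bins on any one arc being disjoint. A slot is *free* if $y_{ew}=0$, and an arc $e$ *carries* $k$ if $x^k(e)=1$. To *fill* an arc is to replace its bins by an optimal packing of $K$.

Every loading satisfies (2)–(5), because each slot uses only the physical copy of its own arc. So a loading is a solution exactly when, for each $k$, the arcs carrying $k$ contain a path from $o_k$ to $d_k$. This property is preserved by filling an arc and by permuting the slots of an arc.

**Lemma 1.** *Let $E\subseteq A_1$ contain no directed path of length two. Let $\mathcal F$ be the face defined by a valid inequality in the quantities $x^k(e)$ and $y(e)$, $e\in E$. Suppose that*

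*(a) for every $e\in A_1$, some loading in $\mathcal F$ has a free slot on $e$;*

*(b) for every $e\in E$ and $k\in K$, some loading in $\mathcal F$ carries $k$ on $e$.*

*If (6) holds on $\mathcal F$, then $\nu=0$, and $\mu_{ew}=\lambda^k_{ew}=0$ for all $e\notin E$, $w\in W$ and $k\in K$.*

*Proof.* Permuting the slots of an arc keeps a loading in $\mathcal F$. So, by (a), any prescribed slot is free in some loading of $\mathcal F$. Each of the three changes below stays in $\mathcal F$.

Given $e,w,a$, take a loading of $\mathcal F$ in which $(a,w)$ is free, or any loading of $\mathcal F$ if $a\notin A_1$. The left side of (5) for $w$ and $a$ is zero, so we may raise $z^{ew}_a$ from $0$ to $1$. Hence $\nu=0$.

Let $e\notin E$. Take a loading of $\mathcal F$ in which $(e,w)$ is free, and place the empty bin there. Since $\nu=0$, this gives $\mu_{ew}=0$.

Finally, let $e=(u,v)\notin E$ and let $t$ be a third node. At most one of $(u,t)$ and $(t,v)$ belongs to $E$. By (b), choose a loading of $\mathcal F$ that carries $k$ on that arc, if there is one. Fill all arcs outside $E$, putting the bin of $k$ on $e$ in slot $(e,w)$. Both $(u,t)$ and $(t,v)$ now carry $k$, so we may delete $k$ from $(e,w)$. Hence $\lambda^k_{ew}=0$. □

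**Theorem 1** ([5, Theorem 1]). *For $|V_1|\ge3$, the polytope $P$ is full dimensional.*

*Proof.* Filling all arcs but one, and leaving that arc without bins, gives a solution. So Lemma 1 applies with $E=\emptyset$ and the inequality $0\le0$. □

### 3.1. Capacitated cutset inequalities

Fix $\emptyset\ne T\subsetneq V_1$ and put
$$E=\delta^+_{G_1}(T),\qquad S=\{k\in K:\ o_k\in T,\ d_k\notin T\},\qquad b=\lceil D(S)/C\rceil.$$
The set $S$ is denoted $K^+(T)$ in [5]. The cut $E$ contains no directed path of length two, and $|E|\ge2$ because $|V_1|\ge3$.

**Proposition 1.** *The capacitated cutset inequality*
$$y(E)\ge b\tag{7}$$
*is valid for $P$.*

*Proof.* By (1) and (3), the contents of the subbands installed on $E$ are bins that cover $S$. So $y(E)\ge BP(S)\ge b$. □

**Theorem 2.** *For $|V_1|\ge3$, inequality (7) defines a facet of $P$ if and only if*

*(A) $BP(S)=b$, and*

*(B) for every $k\in K$, some optimal packing of $S$ has a bin $B$ with $k\notin B$ and $D(B)+D^k\le C$.*

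*Proof.* Let $\mathcal F$ be the face defined by (7).

*Necessity.* A solution in $\mathcal F$ covers $S$ by $b$ bins, which gives (A). Fix $k$, and let $\varepsilon=1$ if $k\in S$ and $\varepsilon=0$ otherwise. Every solution has $x^k(E)\ge\varepsilon$, and the facet $\mathcal F$ does not lie in the hyperplane $x^k(E)=\varepsilon$. So in some solution of $\mathcal F$, we can delete $k$ from one of the $b$ bins and still cover $S$. Shrinking this cover to a partition of $S$ gives (B).

*Sufficiency.* By (B), the set $S$ is nonempty and some two commodities fit in one bin. Therefore
$$1\le b\le BP(K)<|K|\le|W|.$$

Fill all arcs outside $E$, and place the bins of any optimal packing of $S$ in any $b$ slots on $E$. This loading is a solution. Indeed, a commodity $k\notin S$ can use the arc $(o_k,d_k)$. A commodity $k\in S$ placed on $(u,v)$ can follow $o_k,u,v,d_k$, with repeated nodes omitted. The loading lies in $\mathcal F$ and has a free slot on every arc, so (a) holds.

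Let (6) hold on $\mathcal F$. Given $k\in K$ and a slot $(e,w)$ on $E$, use the packing provided by (B). Place $B$ in $(e,w)$ and the other bins on a second arc of $E$. As $B$ is the only bin on $e$, adding $k$ to it gives another loading of $\mathcal F$. This proves both (b) and $\lambda^k_{ew}=0$.

By Lemma 1, equation (6) now reads $\sum_{e\in E}\sum_{w\in W}\mu_{ew}y_{ew}=\xi$. The $b$ slots above were arbitrary, so any $b$ of these $|E||W|$ coefficients sum to $\xi$. Since $0<b<|E||W|$, they all equal $\xi/b$. Thus (6) is a multiple of $y(E)=b$. □

The main theorem of [5] follows.

**Theorem 3** ([5, Theorem 3]). *Inequality (7) defines a facet of $P$ whenever*

*(i) $S\neq\emptyset$;*

*(ii) $BP(S)=b$;*

*(iii) $BP(S+k)=BP(S)$ for all $k\in K\setminus S$;*

*(iv) every $k\in S$ has a partner $k'\in S-k$ with $D^k+D^{k'}\le C$;*

*(v) $BP(S-k)=BP(S)-1$ for all $k\in S$.*

*Proof.* Condition (ii) is (A), and we check (B). If $k\notin S$, delete $k$ from an optimal packing of $S+k$. By (iii), this leaves an optimal packing of $S$ with room for $k$. If $k\in S$, take $B=\{k'\}$ as in (iv). By (v), this bin and an optimal packing of $S-k'$ form an optimal packing of $S$. Theorem 2 applies. (For the degenerate case $|V_1|=2$, see Appendix C.) □

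In (iv) the two demands are distinct, as in the explanation that follows the theorem in [5]. Otherwise the statement would fail for $K=S=\{k\}$ with $D^k\le C/2$.

**Example 1.** Let $C=10$, and let $K=S$ consist of five demands of value 3. Then $b=2$ and (A) and (B) hold, so (7) defines a facet. Condition (v) fails, so Theorem 2 covers strictly more cuts than Theorem 3.

### 3.2. Flow-cutset inequalities

Keep $E$, $S$ and $b$ as above. Let $\emptyset\ne F\subsetneq E$ and $\overline F=E\setminus F$.

**Proposition 2.** *The flow-cutset inequality*
$$y(F)+\sum_{k\in S}x^k(\overline F)\ge b\tag{8}$$
*is valid for $P$.*

*Proof.* Given a solution, list the contents of the subbands installed on $F$. Add a singleton $\{k\}$ for each variable $x^k_{ew}=1$ with $k\in S$ and $e\in\overline F$. This list of bins covers $S$, and its length is the left side of (8). □

**Theorem 4.** *Inequality (8) defines a facet of $P$ if and only if $|F|\ge2$ and conditions (i)–(v) of Theorem 3 hold.*

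*Proof.* See Appendix A. □

**Example 2.** Let $C=10$, let $K=S$ consist of three demands of value 5, and let $|F|=1$. All conditions listed in Theorems 4 and 5 of [5] hold. Yet (8) does not define a facet: as Appendix A shows, its face satisfies $x^k(E)=1$ for every $k\in S$.

### 3.3. Min Set I and Min Set II inequalities

Assume here that $|V_1|\ge3$ and $|W|\ge2$. Fix an arc $e\in A_1$, any set $S\subseteq K$, and integers $q\ge1$ and $p\ge0$. The inequality
$$\sum_{k\in S}x^k(e)\le q\,y(e)+p\tag{9}$$
is of type Min Set I if $q=1$, and of type Min Set II otherwise. For $U\subseteq K$, let $g(U)=|U\cap S|-q\,BP(U)$. Call $U$ *tight* if $g(U)=p$.

**Proposition 3.** *Inequality (9) is valid if and only if $g(U)\le p$ for all $U\subseteq K$. In that case, every solution in its face carries a tight set on $e$.*

*Proof.* A solution that carries exactly $U$ on $e$ has left side $|U\cap S|$ and $y(e)\ge BP(U)$. Equality $y(e)=BP(U)$ is attained by placing an optimal packing of $U$ on $e$ and filling all other arcs. □

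**Theorem 5.** *For $q=1$, inequality (9) is valid and defines a facet of $P$ if and only if*

*(i) $p=|S|-BP(S)\ge1$;*

*(ii) $BP(S+j)=BP(S)$ for all $j\in K\setminus S$;*

*(iii) $BP(S-k)=BP(S)-1$ for all $k\in S$.*

*Proof.* See Appendix B. □

Replacing a demand by a smaller one cannot increase $BP$. So it suffices to test the largest $j$ in (ii) and the smallest $k$ in (iii). Thus this is [5, Theorem 6] with the requirement $p\ge1$ added.

**Theorem 6.** *Let $q\ge2$ and let (9) be valid. Assume the two conditions of [5, Theorem 7]:*

*(i) for some integer $r$ with $p\le r\le|S|-1$, all $r$-element subsets of $S$ are tight;*

*(ii) for every $j\in K\setminus S$, there is a tight set $U\subseteq S$ with $BP(U+j)=BP(U)$.*

*Then (9) defines a facet of $P$ if and only if $p\ge1$ and $S$ has a tight subset whose size is not $r$.*

*Proof.* See Appendix B. □

**Example 3.** Let $C=10$. If $K$ consists of two demands of value 5, $|S|=1$, $q=1$ and $p=0$, then the conditions of [5, Theorem 6] hold. However, (9) is a sum of valid inequalities $x^k_{ew}\le y_{ew}$ and does not define a facet.

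If $K=S$ consists of four demands of value 3, $q=2$ and $p=1$, then (9) is valid and the conditions of [5, Theorem 7] hold with $r=3$. Only the three-element sets are tight. The face therefore lies in the hyperplane $y(e)=1$ and is not a facet.

## 4. Concluding remarks

Once the arcs outside the support of an inequality are filled, the facet questions considered here become questions about bin packing. The argument relies on two features of the model in [5]: the layers are complete, and constraints (1) and (4) allow a routing to contain superfluous arcs. We make no claim for sparse networks or for formulations that impose flow conservation.

## Appendices

In each appendix, $\mathcal F$ is the face under study and (6) is an equation that holds on it.

### Appendix A. Proof of Theorem 4

*Necessity.* For a solution in $\mathcal F$, the list in the proof of Proposition 2 covers $S$ by $b$ bins. This gives (ii), and shows that no bin can be dropped from such a list without uncovering part of $S$. The facet $\mathcal F$ lies in no hyperplane whose equation involves only $x$. We use this three times.

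- For $k\in K$, some solution in $\mathcal F$ has $x^k(F)\ge1$. Its list is nonempty and covers $S+k$. This gives (i) and (iii).
- For $k\in S$, some solution in $\mathcal F$ has $x^k(\overline F)\ge1$. Its list contains $\{k\}$, which gives (v).
- For $k\in S$, some solution in $\mathcal F$ has $x^k(E)\ge2$. Then $k$ lies in two bins of its list. Neither can be dropped, so each contains another member of $S$. This gives (iv). As neither bin is a singleton, both lie on $F$, and on different arcs by (2). Hence $|F|\ge2$.

*Sufficiency.* Conditions (A) and (B) hold, as in the proof of Theorem 3. Since $|F|\ge2$, we can use the loadings from the proof of Theorem 2 with all $b$ bins on $F$. They lie in $\mathcal F$. They give (a), as well as (b) and $\lambda=0$ on the arcs of $F$.

For $k\in K$ and a slot $(e,w)$ on $\overline F$, define a loading $L$ as follows. Fill the arcs outside $E$, place an optimal packing of $S-k$ on $F$, and place $\{k\}$ in $(e,w)$. Then $L\in\mathcal F$, where we use (v) if $k\in S$. So (b) holds on all of $E$, and Lemma 1 applies.

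As in Theorem 2, every $\mu_{ew}$ with $e\in F$ equals $\rho=\xi/b$. Adding an empty bin shows that $\mu=0$ on $\overline F$. Evaluating (6) at $L$ now gives $\lambda^k_{ew}=\xi-\rho\,BP(S-k)$ for $e\in\overline F$. This is $\rho$ if $k\in S$ and $0$ otherwise. Thus (6) is a multiple of (8). □

### Appendix B. Proofs of Theorems 5 and 6

Suppose first that (9) is valid with $p=0$. Then no bin has more than $q$ members of $S$. So (9) is the sum over $w$ of the valid inequalities $\sum_{k\in S}x^k_{ew}\le qy_{ew}$. As $|W|\ge2$, it does not define a facet. From now on, let $p\ge1$. We write $\chi^U$ for the incidence vector of $U$.

**Lemma 2.** *If (9) is valid, $p\ge1$, and the vectors $(\chi^U,BP(U))$ of the tight sets $U$ span $\mathbb R^K\times\mathbb R$, then (9) defines a facet of $P$.*

*Proof.* A tight set has $|U|>BP(U)$, so $BP(K)<|K|\le|W|$. Fill all arcs other than $e$, and place an optimal packing of a tight set $U$ in any slots on $e$. These loadings lie in $\mathcal F$. By the spanning assumption, every commodity belongs to a tight set. So Lemma 1 applies with $E=\{e\}$.

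A bin $B$ in slot $(e,w)$ contributes $c_w(B)=\mu_{ew}+\sum_{k\in B}\lambda^k_{ew}$ to (6). Let $B$ be a bin of the packing and let $w\ne w'$. The other bins, at most $|W|-2$ in number, can be kept away from $w$ and $w'$. Moving $B$ from $w$ to $w'$ then gives $c_w(B)=c_{w'}(B)$. We may therefore evaluate all bins at the same $w$, and obtain
$$\sum_{k\in U}\lambda^k_{ew}+\mu_{ew}BP(U)=\xi\qquad\text{for all tight }U\text{ and all }w\in W.\tag{10}$$
For fixed $w$ and $\xi$, this system has at most one solution, by the spanning assumption. The vector $(\xi/p)(\chi^S,-q)$ is a solution. Hence (6) is a multiple of (9). □

To check the spanning assumption, we show that a vector $(\alpha,\beta)$ orthogonal to $(\chi^U,BP(U))$ for all tight $U$ is zero.

*Proof of Theorem 5. Necessity.* For $q=1$, the value $g(U)$ does not decrease when a member of $S$ is added to $U$ or a nonmember is removed. So $g$ is largest at $S$, and $p=g(S)$ by Proposition 3.

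For $j\notin S$, the facet does not lie in $x^j(e)=0$, so some tight set contains $j$. By monotonicity $S+j$ is tight, which is (ii). For $k\in S$, the facet does not lie in $x^k(e)=1$, so some tight set avoids $k$. Then $S-k$ is tight, which is (iii).

*Sufficiency.* Inequality (9) is valid since $p=g(S)$. The sets $S$, $S+j$ and $S-k$ are tight. Comparing them gives $\alpha_j=0$ for $j\notin S$ and $\alpha_k=-\beta$ for $k\in S$. The equation for $S$ becomes $-\beta p=0$, so $(\alpha,\beta)=0$. □

*Proof of Theorem 6. Necessity.* If $U$ is tight, so is $U\cap S$. If all tight subsets of $S$ have size $r$, then $\mathcal F$ lies in the hyperplane $\sum_{k\in S}x^k(e)=r$ and is not a facet.

*Sufficiency.* By (ii), $\alpha_j=0$ for $j\notin S$. By (i) and $0<r<|S|$, the vector $\alpha$ has a constant value $\ell$ on $S$. A tight subset of $S$ of size $t$ then gives $\ell t+\beta(t-p)/q=0$. This holds for two values of $t$, hence for all $t$. Since $p\ge1$, we get $\beta=\ell=0$. □

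### Appendix C. Theorem 3 with two virtual nodes

Let $A_1=\{e,\bar e\}$ and $E=\{e\}$. The proof in [5] does not treat this case. Here $P$ is not full dimensional, since $x^k(e)=1$ on $P$ for all $k\in S$. We show that $\mathcal F$ is a nonempty proper face, and that (6) is a combination of $y(e)=b$ and equations valid on $P$.

By (i), (ii) and (iv), we have $b<|S|$ and $BP(K)<|W|$. Fill $\bar e$ and place on $e$ an optimal packing of $S$, or of $S+j$ with $j\notin S$. By (iii), this loading lies in $\mathcal F$. Adding an empty bin on $e$ gives a solution outside $\mathcal F$.

The first step of Lemma 1 needs no third node, so $\nu=0$. The bins on $\bar e$ in any solution, together with a fixed optimal packing of $S$ on $e$, form a loading of $\mathcal F$. So the terms of (6) indexed by $\bar e$ have a constant sum on $P$, and we may remove them.

Moving bins as in Lemma 2 gives (10) for $U=S$ and $U=S+j$. Hence $\lambda^j_{ew}=0$ for $j\notin S$. By (v), each $\{k\}$ with $k\in S$ is a bin of an optimal packing of $S$, so $\gamma_k=\mu_{ew}+\lambda^k_{ew}$ does not depend on $w$. Equation (10) for $S$ becomes
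$$(|S|-b)\,\mu_{ew}=\sum_{k\in S}\gamma_k-\xi.$$
Thus $\mu_{ew}$, and then $\lambda^k_{ew}$, do not depend on $w$. So (6) is a combination of $y(e)=b$ and the equations $x^k(e)=1$, $k\in S$. □
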